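\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cond}{Condition}[section]
\newtheorem*{lemA}{Lemma A.1}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbb{I}}

\title{A direct proof of the null limit of the Anderson-Darling statistic for comparing two spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Tu compare the spectra of two possibly dependent time series by an Anderson-Darling statistic of periodogram-ratios. Their main theorem states that the statistic has the classical Anderson-Darling limit when the spectra are equal. We give a short, self-contained proof under the original assumptions. It has two ingredients. One is a variance bound, which holds because even functions do not see the first Edgeworth correction. The other is a Lindeberg replacement for smooth functions. The innovations need only four moments and may be lattice-valued.
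\end{abstract}

\section{Introduction}

Whether two time series share a spectrum is a basic question of frequency-domain analysis. Tests for it have been developed by \citet{DF1991}, \citet{Eichler2008} and \citet{JP2015}, among others.

\citet{ZT2018} observed that, for equal spectra, ratios of the two periodograms at interlaced frequencies resemble a sample from the $F(2,2)$ distribution. \citet{ZT2017} measured the fit by the Anderson-Darling (A-D) statistic. Their main theorem, restated as Theorem~\ref{thm:main} below, gives this statistic the limit that \citet{AD1952} found for independent observations.

The theorem is delicate because the ratios are dependent, their number grows quickly with the sample size, and the A-D weight is unbounded. The only proof known to us is the original one. It passes through four auxiliary statistics, a Skorohod representation and six remainder estimates. These rest on a lemma and several supplementary inequalities of \citet{ZT2018}, the multivariate Berry-Esseen theorem of \citet{Gotze1991}, and the cumulant theory of \citet{Brillinger2001}. Three of the estimates concern suprema of empirical processes, although they are checked there only at a fixed argument.

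In this paper, we treat the statistic as a squared norm in $L^2(\R)$ and approximate it by finitely many smooth averages. This has three advantages. First, second moments at a fixed argument control the error, so no supremum of a process and no coupling is needed. Second, these moments involve only two ratios at a time, and a parity argument bounds them. Third, none of the results just listed is used. We need only textbook tools such as Taylor's formula, Cauchy's inequalities, Fourier inversion and the i.i.d.\ central limit theorem.

The methods have earlier sources. Edgeworth expansions were applied to periodograms by \citet{CH1980}, and \citet{FS2001} proved a functional limit theorem for the periodogram of an i.i.d.\ sequence. The closest work is \citet[Theorem~1 and Corollary~4]{Fay2008}, who expands the Fourier transforms of a linear process and obtains an error of order $1/T$ for products of symmetric functions. Our variance bound follows that idea. His smoothness assumption on the innovations is not available here, so we add a small noise whose characteristic function has compact support, a device going back to \citet{Esseen1945}; see also \citet{BR1976}. For smooth averages we use Lindeberg's method for general functions \citep{Chatterjee2006}, along the Bernoulli interpolation used by \citet{KY2017}.

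Section~\ref{sec:stat} gives the model, the statistic and the theorem, and Section~\ref{sec:concl} makes some closing comments. The proof is in the Appendix. We write $|\cdot|$ for Euclidean norms, $A^\tau$ and $A^*$ for the transpose and conjugate transpose, $\ind$ for an indicator, and $\rightsquigarrow$ for convergence in distribution. The letter $C$ stands for a positive constant that may change from line to line.

\section{Comparing time-invariant spectra}
\label{sec:stat}

\subsection{Model}

Consider the real bivariate linear process
\begin{equation}
 \mathbf{x}_t=\sum_{k\in\mathbb{Z}}\Psi_kZ_{t-k},\qquad \sum_{k\in\mathbb{Z}}|\Psi_k|\,|k|^{1/2}<\infty, \label{eq:model}
\end{equation}
where the $Z_t\in\R^2$ are i.i.d.\ with mean zero, covariance matrix $\Sigma$ and $\E|Z_t|^4<\infty$. With $\mathcal{A}(\omega)=\sum_k\Psi_k\ee^{-\ii k\omega}$, its spectral density matrix is $(f_{ij}(\omega))=(2\pi)^{-1}\mathcal{A}(\omega)\Sigma\mathcal{A}^*(\omega)$. At a Fourier frequency $\omega\in(2\pi/T)\mathbb{Z}$, put
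\[
 \mathbf{d}(\omega)=(d_1(\omega),d_2(\omega))^\tau=\frac1{\sqrt{2\pi T}}\sum_{t=1}^T\mathbf{x}_t\ee^{-\ii\omega t},\qquad I_{T,ii}(\omega)=|d_i(\omega)|^2 .
\]
At any other frequency, $I_{T,ii}$ takes its value at the nearest Fourier frequency, the lower one in case of a tie.

\subsection{The test statistic}

The null hypothesis is
\begin{equation}
 H_0:\ f_{11}(\omega)=f_{22}(\omega)\quad\text{for all }\omega\in(0,\pi). \label{eq:null}
\end{equation}
For an integer $L>1$, let $\hat F_{T,L}$ be the empirical distribution function of the ratios
\[
 I_{T,11}\Big(\frac{l-1/2}{L}\pi\Big)\Big/I_{T,22}\Big(\frac lL\pi\Big),\qquad l=1,\dots,L-1,
\]
and let $F(x)=x/(1+x)$, $x>0$, be the $F(2,2)$ distribution function. The statistic is
\begin{equation}
 \hat A_{T,L}=(L-1)\int_0^\infty\frac{(\hat F_{T,L}(x)-F(x))^2}{F(x)(1-F(x))}\dd F(x). \label{eq:stat}
\end{equation}
If one of the ordinates vanishes, $\hat A_{T,L}$ may be given any value. The proof shows that the probability of this event tends to zero.

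\subsection{Sampling distribution under the null}

\begin{cond}\label{cond}
$L=L(T)$ satisfies $T/L^2=O(1)$ and $L\log T/T\to0$ as $T\to\infty$.
\end{cond}

\begin{thm}[{\citealp[Theorem~2.1]{ZT2017}}]\label{thm:main}
In model \eqref{eq:model}, let $f_{11}$ and $f_{22}$ be Lipschitz continuous and bounded away from zero on $(0,\pi)$. If \eqref{eq:null} and Condition~\ref{cond} hold, then
\[
 \hat A_{T,L}\rightsquigarrow\int_0^1\frac{B_0^2(t)}{t(1-t)}\dd t,
\]
where $B_0$ is a standard Brownian bridge.
\end{thm}

\section{Conclusion}
\label{sec:concl}

The proof shows what each half of Condition~\ref{cond} does. The lower bound on $L$ makes the spectrum change by $O(T^{-1/2})$ between the two frequencies of a ratio. The upper bound absorbs a mean-square error of order $L/T$, integrated over an interval of log-ratios of length $4\log T$. No density or Cram\'er condition is imposed on the innovations, and $\Sigma$ may be singular.

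\citet{ZT2017} also state a result for time-varying spectra, concerning a maximum over a growing number of blocks. That is a separate statement and is not treated here.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix. Proofs}

Write $n=L-1$ and $f=f_{11}=f_{22}$, and take $T$ large. Condition~\ref{cond} gives
\[
 T^{-1/2}\le Cn/T\qquad\text{and}\qquad n\log T/T\to0 .
\]
Constants never depend on $T$, on the indices $l,m,t$, or on the variable $y$ below.

\subsection*{A.1. Proof of Theorem~\ref{thm:main}}

For $j=1,\dots,2n$, let $\lambda_j$ be the Fourier frequency assigned to $j\pi/(2L)$. Since $T>4L$, we have $0<\lambda_1<\dots<\lambda_{2n}<\pi$. The $l$-th ratio equals $|X_{l,1}|^2/|X_{l,2}|^2$, where
\[
 X_l=(X_{l,1},X_{l,2})=\sqrt{2/f(\lambda_{2l})}\,\big(d_1(\lambda_{2l-1}),\,d_2(\lambda_{2l})\big)\in\mathbb{C}^2=\R^4 .
\]
For any array $U=(U_1,\dots,U_n)$ in $\R^4$, write $\nu_U(h)=n^{-1/2}\sum_{l=1}^nh(U_l)$.

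Let $\gamma$ be the standard Gaussian law on $\R^4$, and let $\mathcal{H}$ be the space of real $h\in L^2(\gamma)$ with $h(-v)=h(v)$ and $\gamma(h)=0$. For $y\in\R$ and $v=(v_1,v_2)\in\mathbb{C}^2$, put
\[
 \Lambda(y)=F(\ee^y),\qquad h_y(v)=\ind\{|v_1|^2\le\ee^y|v_2|^2\}-\Lambda(y).
\]
Under $\gamma$, the ratio $|v_1|^2/|v_2|^2$ has distribution function $F$. Hence $h_y\in\mathcal{H}$ and
\begin{equation}
 \gamma(h_yh_{y'})=\Lambda(y\wedge y')-\Lambda(y)\Lambda(y'). \label{eq:cov}
\end{equation}
As $\Lambda'=\Lambda(1-\Lambda)$, the substitution $x=\ee^y$ in \eqref{eq:stat} gives
\[
 \hat A_{T,L}=\|\alpha_T\|^2,\qquad\text{where }\alpha_T(y)=\nu_X(h_y)
\]
and $\|\cdot\|$ is the norm of $L^2(\R,\mathrm{d}y)$. Likewise, the claimed limit is $\|B_0\circ\Lambda\|^2$.

Fix a nonzero, real, even, smooth function $\psi$ on $\R^4$ supported in $|u|\le1/2$. Let $W_1,\dots,W_n$ be i.i.d., independent of $\{Z_t\}$, with density proportional to $|\hat\psi|^2$. They have all moments. Their characteristic function is a multiple of $\psi*\psi$, so it is smooth, even and supported in $|u|\le1$. Set
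\[
 V_l=X_l+\sigma W_l,\qquad\sigma=\kappa/\sqrt T,
\]
where the constant $\kappa$ is chosen in Lemma~A.1. Let $\Omega_T$ be the event that $T^{-1/2}\le|X_{l,i}|\le T^{1/2}$ for all $l$ and $i$. Appendix~A.2 establishes that
\begin{align}
 \E\,\nu_V(h)^2&\le\gamma(h^2)+C\|h\|_\infty^2\,n/T\quad\text{for all bounded }h\in\mathcal{H}, \label{eq:var}\\
 \E\{\nu_X(h_y)-\nu_V(h_y)\}^2&\le Cn/T,\qquad \PP(\Omega_T^c)\le Cn/T, \label{eq:noise}\\
 \nu_V(g)&\rightsquigarrow N(0,\gamma(g^2))\quad\text{for all }g\in\mathcal{H}\cap C_b^3. \label{eq:clt}
\end{align}
Here $\|h\|_\infty=\sup_v|h(v)|$, and $C_b^3$ consists of the functions with bounded continuous derivatives of orders $0$ to $3$.

The functions $\cos(u\cdot v)-\ee^{-|u|^2/2}$, $u\in\mathbb{Q}^4$, span a dense subspace of $\mathcal{H}$, by uniqueness of Fourier transforms. The Gram-Schmidt procedure therefore gives an orthonormal basis $g_1,g_2,\dots$ of $\mathcal{H}$ lying in $C_b^3$. Put $c_k(y)=\gamma(h_yg_k)$. By \eqref{eq:cov}, $\sum_kc_k(y)^2=\Lambda'(y)$, so $|c_k|\le1$ and $\sum_k\|c_k\|^2=1$. Define
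\[
 \alpha_{T,K}(y)=\sum_{k\le K}c_k(y)\,\nu_V(g_k).
\]
By \eqref{eq:clt} and the Cram\'er-Wold device, $\|\alpha_{T,K}\|\rightsquigarrow\|\sum_{k\le K}N_kc_k\|$ for each $K$, where the $N_k$ are i.i.d.\ $N(0,1)$. As $K\to\infty$, the last sum converges in mean square to a centred Gaussian element of $L^2(\R)$ with covariance \eqref{eq:cov}. This element has the law of $B_0\circ\Lambda$. By the usual approximation theorem \citep[Theorem~3.2]{Billingsley1999}, it remains to show that
\begin{equation}
 \lim_{K\to\infty}\limsup_{T\to\infty}\PP(\|\alpha_T-\alpha_{T,K}\|>\eta)=0\qquad\text{for every }\eta>0. \label{eq:approx}
\end{equation}

The function $h_y-\sum_{k\le K}c_k(y)g_k$ lies in $\mathcal{H}$ and is bounded by a constant depending only on $K$. Applying \eqref{eq:var} to it, adding the first bound in \eqref{eq:noise}, and integrating, we get
\[
 \E\int_{|y|\le2\log T}(\alpha_T-\alpha_{T,K})^2\dd y\le2\sum_{k>K}\|c_k\|^2+C_K\frac{n\log T}{T}.
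\]
On $\Omega_T$ every ratio lies in $[T^{-2},T^2]$, so $|\alpha_T(y)|\le\sqrt n\,\ee^{-|y|}$ for $|y|>2\log T$. Thus the integral of $\alpha_T^2$ over $|y|>2\log T$ tends to zero in probability. So does that of $\alpha_{T,K}^2$, because $\nu_V(g_k)=O_p(1)$ and $c_k\in L^2(\R)$. This proves \eqref{eq:approx} and the theorem. \qed

\subsection*{A.2. Some technical details}

We begin with the usual comparison between the transforms of the data and of the innovations. Let $\mathbf{z}(\lambda)=(2\pi T)^{-1/2}\sum_{t=1}^TZ_t\ee^{-\ii\lambda t}$, and define $Y_l=(Y_{l,1},Y_{l,2})$ by
\[
 Y_{l,i}=\sqrt{2/f(\lambda)}\,\big[\mathcal{A}(\lambda)\mathbf{z}(\lambda)\big]_i,\qquad\lambda=\lambda_{2l-2+i}.
\]
Orthogonality of the exponentials gives $\E\,\mathbf{z}(\lambda_j)\mathbf{z}(\lambda_k)^*=\ind\{j=k\}\Sigma/(2\pi)$ and $\E\,\mathbf{z}(\lambda_j)\mathbf{z}(\lambda_k)^\tau=0$. Hence $(Y_1,\dots,Y_n)\in\R^{4n}$ has identity covariance matrix. Next,
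\begin{equation}
 \mathbf{d}(\lambda)=\frac1{\sqrt{2\pi T}}\sum_{k\in\mathbb{Z}}\Psi_k\ee^{-\ii k\lambda}\sum_{t=1-k}^{T-k}Z_t\ee^{-\ii\lambda t}. \label{eq:linear}
\end{equation}
Changing the inner range to $1\le t\le T$ produces $\mathcal{A}(\lambda)\mathbf{z}(\lambda)$ and affects at most $2|k|$ terms. By Minkowski's inequality and \eqref{eq:model}, $\E|\mathbf{d}(\lambda)-\mathcal{A}(\lambda)\mathbf{z}(\lambda)|^2\le C/T$. Also $|f(\lambda_{2l-1})/f(\lambda_{2l})-1|\le C/L\le C/\sqrt T$. Therefore
\begin{equation}
 \E|X_l-Y_l|^2\le C/T. \label{eq:XY}
\end{equation}

\begin{lemA}
The constant $\kappa$ can be chosen so that the following holds. For $l\ne m$ there is a real polynomial $R$ on $\R^8$ of degree at most three, such that the coefficients of $R-1$ are $O(T^{-1/2})$ and, for all bounded measurable $H$,
\[
 \Big|\E H(V_l,V_m)-\int HR\dd(\gamma\otimes\gamma)\Big|\le C\|H\|_\infty/T .
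\]
\end{lemA}

\begin{proof}
By \eqref{eq:linear}, $(X_l,X_m)=\sum_{t\in\mathbb{Z}}\xi_t$, where $\xi_t$ is a linear function of $Z_t$. The numbers $a_t=(\E|\xi_t|^4)^{1/4}$ satisfy $a_t\le C/\sqrt T$ and, by Minkowski's inequality, $\sum_ta_t^2\le C$. By \eqref{eq:XY}, the covariance matrix of the sum is $\Gamma=I+O(T^{-1/2})$. So the polynomial
\[
 Q(u)=1-\tfrac12\,u\cdot(\Gamma-I)u-\tfrac{\ii}6\sum_t\E(u\cdot\xi_t)^3
\]
differs from $1$ by coefficients of order $T^{-1/2}$. Let $\varphi$ be the standard Gaussian density on $\R^8$ and put $R=\varphi^{-1}Q(\ii\nabla)\varphi$. Then $R$ has the required form, and $R\varphi$ has Fourier transform $\ee^{-|u|^2/2}Q(u)$.

Replace each $\xi_t$ by $\xi_t'=\xi_t\ind\{|\xi_t|\le1\}$. This changes the sum with probability at most $\sum_ta_t^4\le C/T$, so it suffices to prove the bound for $\sum_t\xi_t'+\sigma(W_l,W_m)$.

Take $u\in\mathbb{C}^8$ with $|\Im u|\le1$, write $\langle u\rangle=1+|u|$, and extend the dot product bilinearly. Taylor's formula when $|\xi_t|\le1$, and a termwise bound when $|\xi_t|>1$, show that $\ee^{\ii u\cdot\xi_t'}$ is within $C\langle u\rangle^4|\xi_t|^4$ of $\sum_{j=0}^3(\ii u\cdot\xi_t)^j/j!$. Thus
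\[
 \E\,\ee^{\ii u\cdot\xi_t'}=1-\tfrac12\E(u\cdot\xi_t)^2-\tfrac{\ii}6\E(u\cdot\xi_t)^3+O(\langle u\rangle^4a_t^4).
\]
Suppose also that $\langle u\rangle\le c\sqrt T$, for a small constant $c$. Then the right side is within $C\langle u\rangle^2a_t^2\le1/2$ of $1$, and we may take logarithms and sum over $t$. The characteristic function $\phi$ of $\sum_t\xi_t'$ therefore extends holomorphically to this region, where
\[
 \phi(u)=\ee^{-u\cdot u/2+w},\qquad w=Q(u)-1+O(\langle u\rangle^4/T).
\]
For $c$ small enough, $|w|\le C\langle u\rangle^3/\sqrt T\le(1+|u|^2)/4$. Since $|\ee^w-1-w|\le|w|^2\ee^{|w|}$ and $|\ee^{-u\cdot u/2}|\le\ee^{1-|u|^2/2}$, it follows that
\[
 D(u):=\phi(u)-\ee^{-u\cdot u/2}Q(u)=O\big(T^{-1}\ee^{-|u|^2/5}\big).
\]
By Cauchy's inequalities, the derivatives of $D$ up to order nine are $O(T^{-1}\ee^{-|u|^2/6})$ at real points with $|u|\le c\sqrt T/2$.

Choose $\kappa=4/c$, and let $\chi$ be the characteristic function of $(W_l,W_m)$. Then $\chi(\sigma u)$ vanishes for $|u|\ge c\sqrt T/2$. In particular, $\sum_t\xi_t'+\sigma(W_l,W_m)$ has a density $p$, and $p-R\varphi$ has Fourier transform
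\[
 \chi(\sigma u)D(u)+\{\chi(\sigma u)-1\}\,\ee^{-|u|^2/2}Q(u).
\]
As $\nabla\chi(0)=0$, the factor in braces and its derivatives are $O(\langle u\rangle^2/T)$. Hence the transform and its derivatives up to order nine have $L^1$ norm $O(1/T)$. Fourier inversion gives $|p(v)-R(v)\varphi(v)|\le CT^{-1}(1+|v|)^{-9}$, and this bound is integrable over $\R^8$.
\end{proof}

\noindent\textbf{Proof of \eqref{eq:var}.}
Being even and centred, $h$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most one. Every monomial of $R(v,v')$ has degree at most one in $v$ or in $v'$. So $h(v)h(v')$ is orthogonal to $R$, and Lemma~A.1 gives
\[
 |\E\,h(V_l)h(V_m)|\le C\|h\|_\infty^2/T\qquad(l\ne m).
\]
The lemma also gives $\E\,h(V_l)^2\le\gamma(h^2)+C\|h\|_\infty^2/\sqrt T$. Expanding the square proves \eqref{eq:var}. \qed

\medskip\noindent\textbf{Proof of \eqref{eq:noise}.}
Let $\tilde\gamma=N(0,2I_4)$, so that $|R|\dd(\gamma\otimes\gamma)\le C\dd(\tilde\gamma\otimes\tilde\gamma)$. Choose $b$ with $\PP(|W_l|\le b,\,|W_m|\le b)\ge1/2$. Let $\rho:\R^4\to\R$ be $1$-Lipschitz, $r,s\in[0,\infty]$ and $l\ne m$. The independence of the noise and Lemma~A.1 give
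\begin{align}
 \PP(|\rho(X_l)|\le r,\ |\rho(X_m)|\le s)&\le2\,\PP(|\rho(V_l)|\le r+b\sigma,\ |\rho(V_m)|\le s+b\sigma)\nonumber\\
 &\le C\,\tilde\gamma(|\rho|\le r+b\sigma)\,\tilde\gamma(|\rho|\le s+b\sigma)+C/T. \label{eq:anti}
\end{align}
Taking $\rho(v)=|v_i|$, $r=T^{-1/2}$ and $s=\infty$ yields $\PP(|X_{l,i}|\le T^{-1/2})\le C/T$. Chebyshev's inequality yields $\PP(|X_{l,i}|>T^{1/2})\le C/T$. Hence $\PP(\Omega_T^c)\le Cn/T$.

Now take $\rho(v)=(|v_1|-\ee^{y/2}|v_2|)/(1+\ee^{y/2})$. Under $\tilde\gamma$, the variables $|v_1|$ and $|v_2|$ are independent with bounded densities, and one of their coefficients has modulus at least $1/2$. So $\rho$ has a density bounded uniformly in $y$. Since $h_y=\ind\{\rho\le0\}-\Lambda(y)$,
\[
 |h_y(X_l)-h_y(V_l)|\le J_l:=\ind\{|\rho(X_l)|\le\sigma|W_l|\}.
\]
Conditioning on the noise and using \eqref{eq:anti}, we get $\E J_l\le C/\sqrt T$ and $\E J_lJ_m\le C/T$ for $l\ne m$. Thus $\E(n^{-1/2}\sum_lJ_l)^2\le Cn/T$. \qed

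\medskip\noindent\textbf{Proof of \eqref{eq:clt}.}
Here constants may depend on $g$. Put $\epsilon=\sqrt{n/T}$, which tends to zero. By \eqref{eq:XY}, $\E|\nu_V(g)-\nu_Y(g)|\le C\epsilon$, so we may work with $\nu_Y(g)=S(Z_1,\dots,Z_T)$.

The linear map $(Z_1,\dots,Z_T)\mapsto(Y_1,\dots,Y_n)$ has entries $O(T^{-1/2})$ and, by Parseval's identity, bounded operator norm. Write $\nabla_t$ for the gradient in $z_t\in\R^2$. At every point $z$, the chain rule gives
\begin{equation}
 |\nabla_t^jS(z)|\le C\epsilon\,T^{-(j-1)/2}\quad(j=1,2,3),\qquad\sum_{t=1}^T|\nabla_tS(z)|^2\le C. \label{eq:der}
\end{equation}
Fix $z$ with $z_t=0$ and put $a=\nabla_tS(z)$. Changing $z_t$ to $x$ adds $a\cdot x+r$ to $S$. Here $|r|\le C\epsilon T^{-1/2}|x|^2$, and $r$ is within $C\epsilon T^{-1}|x|^3$ of a quadratic form in $x$. Since $|a|\le C\epsilon$,
\begin{align}
 \ee^{\ii(a\cdot x+r)}&=\ee^{\ii a\cdot x}+\ii r+O(r^2+|r|\,|a\cdot x|)\nonumber\\
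 &=q(x)+O\big(\epsilon\,(|a|^2+T^{-1})(1+|x|^4)\big), \label{eq:taylor}
\end{align}
where $q$ is a polynomial of degree at most two, depending on $z$.

Let $G_1,\dots,G_T$ be i.i.d.\ $N(0,\Sigma)$, independent of $\{Z_t\}$. For $\theta\in[0,1]$, let $Z^\theta$ have independent entries, each distributed as $Z_1$ with probability $\theta$ and as $G_1$ otherwise. Take $Z^\theta$ independent of $\{Z_t\}$ and $\{G_t\}$. Write $Z^\theta[t,x]$ for $Z^\theta$ with its $t$-th entry replaced by $x$. The function $M(\theta)=\E\,\ee^{\ii S(Z^\theta)}$ is a polynomial, and the product rule gives
\[
 M'(\theta)=\sum_{t=1}^T\E\big\{\ee^{\ii S(Z^\theta[t,Z_t])}-\ee^{\ii S(Z^\theta[t,G_t])}\big\}.
\]
Condition on $Z^\theta$ and apply \eqref{eq:taylor} at $z=Z^\theta[t,0]$. The terms in $q$ cancel, because $Z_t$ and $G_t$ have the same first two moments. By \eqref{eq:der}, $|a|\le|\nabla_tS(Z^\theta)|+CT^{-1/2}|Z_t^\theta|$. Therefore
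\[
 |M'(\theta)|\le C\epsilon\sum_{t=1}^T\E\big\{|\nabla_tS(Z^\theta)|^2+T^{-1}\big\}\le C\epsilon,
\]
and $M(1)-M(0)\to0$. For Gaussian innovations the $Y_l$ are i.i.d.\ with law $\gamma$, so $M(0)\to\ee^{-\gamma(g^2)/2}$ by the central limit theorem. Applying this to every real multiple of $g$ proves \eqref{eq:clt}. \qed

\end{document}
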